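# Adversarial Training can Recover a Classifier from Its Mislabeled Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In perturbation learning, a student network is trained only on adversarial examples of a teacher, labeled with their attack targets, and is then tested on clean data. Existing theory either treats linear decision boundaries or assumes that the leading terms of the two networks agree in sign. We determine what the data contain when the targets are random, for smooth teachers of any depth. For every input distribution, and up to a sharp limit on the budget, the mislabeled data determine both the clean inputs and the perturbations. Adversarial training extracts them: when a wide two-layer student is adversarially trained on these data, its own attacks reconstruct the clean inputs, which it has never seen. Once its threshold is calibrated, the student also converges to the teacher's classifier, provided that the decision boundary is connected and reachable within the support. This holds however small the budget is. Under the same hypotheses, standard training can contradict the teacher on almost every input, even with infinite data.

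## 1 Introduction

The feature hypothesis of Ilyas et al. [1] holds that adversarial perturbations carry the features that a classifier uses. Its main evidence is an experiment. Each input is assigned a random target and is perturbed toward that target using a trained teacher. A student is trained on the perturbed inputs, with the targets as labels. These labels are independent of the true classes, yet the student classifies clean data well.

Kumano, Kera, and Yamasaki [2, 3] gave the first theory of this *perturbation learning*. Their first paper assumes nearly orthogonal data, for which the decision boundary is linear. Their second allows arbitrary data and wide two-layer networks. It proves that the predictions match wherever two margin conditions and an *agreement condition* hold. The last condition asks that the leading terms of the teacher and student already have the same sign. This leaves open whether mislabeled adversarial examples contain a nonlinear teacher at all, and whether a network can extract it.

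There are reasons to doubt both. The learner sees no clean input and cannot query the teacher. Each input is perturbed once, in an unknown direction that depends on that input. For a small budget, the attack rarely changes the teacher's prediction, so the labels are nearly independent of the teacher's labels too.

We show that the information is present, and that adversarial training extracts it. The reason is that a single gradient step is undone exactly by an optimal attack in the opposite direction. With random targets, the adversarial training loss then equals a supervised loss for predicting the hidden clean input, up to a constant and a term of mean zero. Our contributions are as follows.

- **The perturbations can be separated from the inputs.** For any dataset and any smooth architecture, the reconstruction error is bounded by a Rademacher complexity (Theorem 3.3).
- **A wide two-layer student learns to separate them.** This holds for teachers of any depth. For wide softplus teachers, training takes polynomial time (Theorem 3.4).
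- **The student recovers the classifier without an agreement condition.** A topological condition on the teacher and the support suffices. Two further settings give explicit rates, and one of them allows every data distribution (Theorem 3.5).
- **Standard training has no such guarantee.** Its agreement can be near zero, or near chance, on problems that adversarial training solves (Theorem 3.6).

## 2 Background and Related Work

### 2.1 Feature Hypothesis and Perturbation Learning

Besides [2, 3], the experiment of [1] has been interpreted through leakage of robust features and distillation [4, 5], and through the geometry of the decision boundary [6]. These accounts do not prove recovery of a general teacher. Tao et al. [7] use adversarial training to protect a learner from perturbations of *correctly* labeled data. Here the labels are random, so the perturbations are the only signal. Methods for removing perturbations [8, 9] are trained with clean examples, whereas ours uses none.

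### 2.2 Theoretical Framework: Optimal Transport and Lazy Training

Our loss combines the constrained attack of Madry et al. [10] with the quadratic penalty of Sinha et al. [11], who observed that the penalty makes the attack tractable for smooth models. Adversarial training is known to be dual to transport and barycenter problems [12–14]. It is also known that a template deformed by gradients of convex functions averaging to the identity is the Wasserstein barycenter of its images [15–17]. Without the budget constraint, Theorem 3.3(a) is an instance of that principle. Lemma A.1(b) is a constrained version of the semi-dual stability used in statistical optimal transport [18, 19].

What we add is that normalized single-step attacks have this structure exactly, at finite budget. We then derive the consequences for networks and for classification. Classification needs a separate argument because normalization erases the length of the teacher's gradient. That argument draws on Rockafellar's chain construction [20] and on canonical paths [21]. The optimization analysis follows online gradient descent [22] and its use in lazy training [23, 24].

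| | [2] | [3] | This paper |
|---|---|---|---|
| Teacher | Two-layer, linear boundary | Wide two-layer | Any smooth function |
| Inputs | Nearly orthogonal | Any | Any |
| Budget | Shrinks with sample size | Any | Below a curvature limit |
| Student training | Standard | Standard | Adversarial |
| Agreement requires | Correlation conditions | Margins and agreement of leading terms | Connected, reachable boundary and a calibrated threshold |
| Clean inputs recovered | No | No | Yes |

## 3 Theoretical Results

**Notation.** Let $\mathcal X$ and $C$ be the closed Euclidean balls in $\mathbb R^d$ centered at zero with radii $\rho$ and $\epsilon$. In the scaling of [3], $\rho=\Theta(\sqrt d)$. Let $\Pi$ be the projection onto $C$. A function on $\mathcal X$ is *$\kappa$-smooth* if its gradient is $\kappa$-Lipschitz. We write $v_f(x):=\Pi(\nabla f(x))$. The letters $c,c_0$ denote absolute constants.

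### 3.1 Problem Setup

> **Setting 3.1 (Perturbation learning).** Let $f:\mathcal X\to\mathbb R$ be a teacher, and let $x_1,\dots,x_N$ have norm at most $\rho-2\epsilon$. The teacher may have been trained on these inputs. Draw independent uniform targets $t_n\in\{\pm1\}$. The learner knows $\epsilon$ and receives only the pairs $(x_n^{\rm adv},t_n)$, where
> $$x_n^{\rm adv}:=x_n+t_nv_f(x_n).$$
> In the *sampled case*, the teacher is fixed and the inputs are i.i.d. from an arbitrary distribution $p$.

> **Assumption 3.2 (Smooth teacher).** The teacher is $\kappa$-smooth for some $\kappa<1$.

**Adversarial perturbations.** The attack is one projected gradient step, with the step size absorbed into $f$. It includes the normalized attack of [3]. Indeed, let $f_0$ be $H$-smooth with $\|\nabla f_0\|\ge G$ on the data. Then $f:=\epsilon f_0/G$ defines the same classifier, and on the data
$$v_f=\epsilon\nabla f_0/\|\nabla f_0\|.$$
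Assumption 3.2 becomes $\epsilon<G/H$. Up to a factor of two, this is the range in which smoothness guarantees that the step increases $tf_0$.

**Loss function.** For a continuous student $g$ and an example $(x^{\rm adv},t)$, define
$$J_g(z):=t\,g(z)+\tfrac12\|z-x^{\rm adv}\|^2,\qquad \ell(g;x^{\rm adv},t):=-\min_{z\in x^{\rm adv}+C}J_g(z).$$
This is penalized adversarial training with the identity loss. We call a minimizer $\hat x$ the *student's attack*.

The hidden input $x$ is feasible in this minimization. We measure its suboptimality by
$$e_g(x,t):=J_g(x)-\min_{z\in x^{\rm adv}+C}J_g(z)\ \ge0,\qquad \mathcal E(g):=\mathbb E_{x\sim p,\,t}\,e_g(x,t).$$

**Network.** Put $\bar z:=(z/\rho,1)$ and
$$g_\theta(z):=\frac1{\sqrt m}\sum_{i=1}^m\beta_i\,\phi(\langle\theta_i,\bar z\rangle).$$
The activation $\phi$ is ReLU, Leaky-ReLU, or softplus, and $\phi'$ is its right derivative. The width $m$ is even. For $i\le m/2$, initialize $\theta_i^0=\theta^0_{i+m/2}\sim\mathcal N(0,I_{d+1})$ independently, and fix $\beta_i=-\beta_{i+m/2}=1$.

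**Training.** Fix a radius $B>0$ and an attack tolerance $\zeta\ge0$. At step $n$, let $g_n:=g_{\theta^{n-1}}$, and find $\hat x_n\in x_n^{\rm adv}+C$ minimizing $J_{g_n}$ to within $\zeta$. Obtain $\theta^n$ by projecting
$$\theta^{n-1}+\eta\,t_n\nabla_\theta g_{\theta^{n-1}}(\hat x_n),\qquad \eta:=B/\sqrt{2N},$$
onto $\{\|\theta-\theta^0\|\le B\}$. The output $\hat g$ is chosen uniformly from $g_1,\dots,g_N$.

**Prediction.** Adding a constant to $f$ does not change the data, so no method can learn the threshold from them. We therefore supply the class proportion. The student labels as positive the fraction $p(f>0)$ of test inputs with the largest values of $g$, breaking ties at random. Let $\operatorname{err}(g)$ be the probability under $p$ that this label differs from the teacher's.

### 3.2 Main Results

Assumption 3.2 is in force unless stated otherwise. The first result does not depend on an architecture.

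> **Theorem 3.3 (Recovery of inputs and perturbations).**
>
> (a) The law of $(x^{\rm adv},t)$ determines $p$, and determines $v_f$ on $\operatorname{supp}p$. A $\kappa$-smooth function $g$ minimizes $\mathbb E\,\ell(g;x^{\rm adv},t)$ if and only if $v_g=v_f$ on $\operatorname{supp}p$. In that case $\hat x=x$ almost surely.
>
> (b) Fix any inputs and any class $\mathcal G\ni f$ of $\kappa$-smooth functions. Let $g\in\mathcal G$ have training loss at most that of $f$, and let $\hat x_n$ be its attacks. Then, in expectation over the targets,
> $$\mathbb E\,\frac1N\sum_n\|\hat x_n-x_n\|^2\le\frac{2\mathfrak R}{1-\kappa},\qquad \mathbb E\,\frac1N\sum_n\|v_g(x_n)-v_f(x_n)\|^2\le4\mathfrak R,$$
> where $\mathfrak R:=\mathbb E\sup_{h\in\mathcal G}\frac1N\sum_nt_nh(x_n)$.

By (a), the smooth minimizers of the population loss are exactly the smooth teachers compatible with the data. The loss therefore discards no information about the teacher. In (b), $\mathfrak R$ is the ordinary Rademacher complexity on the clean inputs. It is $O(N^{-1/2})$ for networks of fixed depth with bounded layer norms [25].

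We next turn to gradient training. With $w\sim\mathcal N(0,I_{d+1})$, define the tangent class and the teacher's approximation error by
$$\mathcal H_B:=\Big\{z\mapsto\mathbb E_w\big[\phi'(\langle w,\bar z\rangle)\langle a(w),\bar z\rangle\big]:\ \sup_w\|a(w)\|\le B\Big\},\qquad A(B):=\inf_{F\in\mathcal H_B}\|F-f\|_\infty .$$

> **Theorem 3.4 (Learning by a wide two-layer network).** Let $m\ge c_0N((B+1)N+d)^2$, and put $\delta_N:=A(B)+2B/\sqrt N+\zeta$.
>
> (a) For any inputs,
> $$\frac1N\sum_n\mathbb E\Big[\frac{1-\kappa}2\|\hat x_n-x_n\|^2+e_{g_n}(x_n,t_n)\Big]\le\delta_N .$$
> In the sampled case, $\mathbb E\,\mathcal E(\hat g)\le\delta_N$.
>
> (b) For every teacher, $A(B)\to0$ as $B\to\infty$. Hence $\delta_N\to0$ if $B=N^{1/4}$ and $\zeta\to0$.
>
> (c) Suppose that $\phi$ is softplus and $B\le\rho^2/14$. With probability at least $1-210(d+1)^4/m$ over the initialization, at every training step the projected gradient iteration
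> $$z\leftarrow x_n^{\rm adv}-t_n\Pi(\nabla g_n(z))$$
> converges to the exact attack, at least halving the distance each time. Training then takes polynomial time.

**Quantitative perspective.** Consider the tangent kernel [26]
$$K(z,z'):=\mathbb E_w[\phi'(\langle w,\bar z\rangle)\phi'(\langle w,\bar z'\rangle)]\,\langle\bar z,\bar z'\rangle.$$
An infinitely wide teacher of our architecture, trained on any dataset, has the form $f_0=\sum_kb_kK(x_k,\cdot)$. It lies in $\mathcal H_{B_0}$ with $B_0=\sqrt2\sum_k|b_k|$.

Suppose that $\|\nabla f_0\|\ge G$ on the data, and set $\Lambda:=B_0/(\rho G)$. For the normalized attack, $A(B)=0$ at $B=\Lambda\rho\epsilon$. For softplus and any $\epsilon\le\rho/(14\Lambda)$, Assumption 3.2 holds automatically (Lemma A.5). The relative squared reconstruction error $\|\hat x_n-x_n\|^2/\epsilon^2$ is then on average
$$O\Big(\frac{\Lambda\rho}{\epsilon\sqrt N}\Big),$$
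and the attacks are efficient. For bounded $\Lambda$ and $\rho=\Theta(\sqrt d)$, this allows budgets of order $\sqrt d$, and $O(d/\epsilon^2)$ samples give any fixed relative error.

We now pass from perturbations to predictions. Let $\Omega\subset\operatorname{supp}p$ be open, and let $\Sigma:=\{x\in\Omega:f(x)=0\}$. A point of $\Omega\setminus\Sigma$ *reaches the boundary* if a $C^1$ path in $\Omega$, along which $f$ has nonzero derivative, joins it to $\Sigma$. The path may have any length. For example, it may be the trajectory of a gradient attack with unlimited budget.

> **Theorem 3.5 (Recovery of the classifier).** The following hold for continuous students $g$.
>
> (a) *Connected boundary.* Suppose that $\Sigma$ is connected. If $x,x'$ reach the boundary and $f(x)<0<f(x')$, there is $\delta>0$ such that $\mathcal E(g)<\delta$ implies $g(x)<g(x')$. If $p$-almost every point reaches the boundary, then $\mathcal E(g)\to0$ implies $\operatorname{err}(g)\to0$. In particular, the student of Theorem 3.4(b) satisfies
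> $$\mathbb E\operatorname{err}(\hat g)\to0 .$$
>
> (b) *Latent class factor.* Let $x=\Gamma(u,\xi)$, where $u$ is uniform on $[0,1]$ and $\xi$ is independent and uniform on a unit sphere of positive dimension. Suppose that $\Gamma$ is $D$-Lipschitz in each argument and $\|\nabla f\|\le L$, with $D,L\ge\epsilon$. Suppose also that $f(\Gamma(u,\xi))=h(u)$, where $h(u')-h(u)\ge s(u'-u)$ for $u'\ge u$ and some $s>0$. Then
> $$\operatorname{err}(g)\le12\Big(\frac{DL}{\epsilon s}\Big)^{1/2}\mathcal E(g)^{1/4}.$$
>
> (c) *Arbitrary distribution.* Let $X,X'$ be i.i.d. from any distribution on the ball of radius $\rho-2\epsilon$. Suppose that $\|\nabla f\|\le\epsilon/2$, so the step is not clipped. Fix an integer $k\ge4\rho/\epsilon$. Let $p$ be the law of the mixup point [27] $X+\frac jk(X'-X)$, with $j$ uniform on $\{0,\dots,k-1\}$. Then
> $$\min_{b\in\mathbb R}\mathbb E|g(X)-b-f(X)|\le4\rho^2/k+2k\,\mathcal E(g).$$

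**Geometrical perspective.** The hypotheses of (a) do not involve the student, and they do not ask the attack to succeed. They allow concentric classes, the XOR boundary $x_1x_2=0$, and the graph of any smooth deep network. Part (b) covers classes defined by a latent factor of a nonlinear generator. Part (c) needs no hypothesis on the distribution, since the mixup points supply the connectivity.

Standard training can fail under the hypotheses of (a).

> **Theorem 3.6 (Failure of standard training).** The following examples use normalized perturbations and satisfy all hypotheses of Theorem 3.5(a).
>
> (a) For each $\epsilon<1/2$, there are a linear teacher and a density on $(-1,1)$ with this property: any sequence of classifiers approaching the Bayes risk for $(x^{\rm adv},t)$ has limiting clean agreement with the teacher at most $2\epsilon$. The calibrated minimizer of the logistic risk obeys the same bound.
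>
> (b) Consider the infinite-width, infinite-sample ReLU student trained with the identity loss, $g=\mathbb E[tK(\cdot,x^{\rm adv})]$. There are a quadratic teacher on $\mathbb R^2$ and a sequence of distributions for which its agreement tends to $1/2$, uniformly over its threshold.

Finally, three features of the positive results are necessary.

> **Proposition 3.7 (Sharpness).**
>
> (a) For $\kappa=1$, the mislabeled data need not determine $p$.
>
> (b) If only the connectedness of $\Sigma$ is dropped from Theorem 3.5(a), the data and the class proportion need not determine the classifier.
>
> (c) There is a distribution on $[-1,1]^d$ such that, if $N\le d/(40\epsilon^2)$, every method has mean squared reconstruction error at least $\epsilon^2/4$ for some linear teacher.

Linear teachers with $\|\nabla f\|=\epsilon$ lie in $\mathcal H_{2\rho\epsilon}$. The sample size $d/\epsilon^2$ obtained from Theorem 3.4 is therefore optimal for them, up to a constant.

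### 3.3 Sketch of Proof

**Undoing the attack.** The equation $x^{\rm adv}=x+tv_f(x)$ is the optimality condition for $x$ to minimize $J_f$. Since $J_f$ is strongly convex, $e_f=0$.

**Random targets.** By definition,
$$\ell(g;x^{\rm adv},t)=e_g(x,t)-t\,g(x)-\tfrac12\|v_f(x)\|^2. \tag{1}$$
The last term does not involve $g$, and the middle term has mean zero. Training therefore minimizes $\mathcal E(g)$, although the learner cannot evaluate $e_g$ on any example.

**From local to global order.** A small value of $e_g(x,+1)$ forces $g(z)>g(x)$ well inside a ball tangent at $x$ to the teacher's level set. We chain such comparisons from the negative class, along the decision boundary, and into the positive class. The argument uses no smoothness of the student.

**Standard training.** Informally, the two class densities differ by $-2\operatorname{div}(p\,v_f)$ to first order. Standard training follows this quantity, whose sign depends on the input density as well as on the teacher.

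### 3.4 Comparison with Prior Work and Limitations

**Goals and tools.** The analysis in [3] gives conditions under which standard training succeeds. We identify what the data contain and give a training rule that extracts it. We do not explain the success of standard training on natural images.

**Other attacks.** The proofs of Theorems 3.3 and 3.4 use only that $C$ is compact, convex, and symmetric, with $x_n+2C\subset\mathcal X$. They therefore cover projected $\ell_\infty$ steps. For normalized Euclidean perturbations, the reconstruction bound in Theorem 3.4(a) also holds without the quadratic penalty (Remark B.1).

**Nonsmooth teachers.** ReLU teachers violate Assumption 3.2. For them, Theorem 3.4(a) holds with an extra term measuring local nonlinearity (Remark B.1). We do not claim exact recovery in that case.

**Limitations.** The learner must know the budget, the targets must be random, and the threshold needs calibration. The required width is large, though polynomial in $N$, $d$, and $B$. For a general deep teacher, $A(B)$ may decay slowly. Outside Theorem 3.4(c), we assume an accurate attack on the student and do not bound its cost. We report no experiments.

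## 4 Conclusion

Randomly labeled single-step adversarial examples of a smooth classifier determine the clean distribution and the perturbation field. A wide two-layer network extracts both by adversarial training. It also recovers the classifier, up to its threshold, when the boundary is connected and reachable. In this sense the feature hypothesis holds for nonlinear teachers of any depth, including cases where the original experiment would fail to show it.

## Appendix A: Lemmas

Fix $(x,t)$, and call $z$ *feasible* if $z\in x^{\rm adv}+C$. Define the *gain*
$$W_t(x,z):=t\langle v_f(x),z-x\rangle-\tfrac12\|z-x\|^2=\tfrac12\|v_f(x)\|^2-\tfrac12\|z-x^{\rm adv}\|^2.$$
A positive gain implies $\|z-x^{\rm adv}\|<\epsilon$. For every $g$,
$$J_g(z)-J_g(x)=t(g(z)-g(x))-W_t(x,z). \tag{2}$$

> **Lemma A.1 (Undoing a gradient step).**
>
> (a) For feasible $z$, $J_f(z)-J_f(x)\ge\frac{1-\kappa}2\|z-x\|^2$. In particular, $e_f=0$.
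>
> (b) If $g$ is $\kappa$-smooth, then $e_g(x,t)\ge\frac{1-\kappa}2\|\hat x-x\|^2$ and $e_g(x,t)\ge\frac14\|v_g(x)-v_f(x)\|^2$.
>
> (c) For continuous $g$ and feasible $z$, $t(g(z)-g(x))\ge W_t(x,z)-e_g(x,t)$.

*Proof.* We use the projection inequality $\langle y-\Pi y,\Pi y-r\rangle\ge0$ for $r\in C$. All gradients are evaluated at $x$.

(a) Write $z=x^{\rm adv}-tr$ with $r\in C$, so that $z-x=t(v_f-r)$. By (2) and smoothness,
$$J_f(z)-J_f(x)\ge\langle\nabla f-v_f,v_f-r\rangle+\tfrac{1-\kappa}2\|z-x\|^2.$$
The inner product is nonnegative.

(b) The first bound follows from the $(1-\kappa)$-strong convexity of $J_g$. For the second, put $y:=v_f-v_g$. The point $z:=x+ty/2=x^{\rm adv}-t(v_f+v_g)/2$ is feasible. Moreover,
$$\langle\nabla g-v_f,y\rangle=\langle\nabla g-v_g,v_f-v_g\rangle-\|y\|^2\le-\|y\|^2.$$
Hence (2) gives $J_g(z)-J_g(x)\le-\frac12\|y\|^2+\frac{1+\kappa}8\|y\|^2\le-\frac14\|y\|^2$.

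(c) Combine (2) with $J_g(z)-J_g(x)\ge-e_g(x,t)$. ∎

> **Lemma A.2 (Uniform concentration).** For bounded measurable $b:\mathbb R^{d+1}\to\mathbb R$,
> $$\mathbb E\sup_{z\in\mathcal X,\,r\in\mathbb R}\Big|\frac1m\sum_ib(\theta_i^0)\phi'(\langle\theta_i^0,\bar z\rangle+r)-\mathbb E_w\big[b(w)\phi'(\langle w,\bar z\rangle+r)\big]\Big|\le c\|b\|_{L^2}\sqrt{d/m}.$$

*Proof.* We use the following consequence of [28, Theorems 2.6.4 and 2.14.1]. For $n$ i.i.d. samples and a class of sets $S$ of VC dimension $V$, the expected uniform deviation of the empirical means of $b\mathbf 1_S$ is at most $c\|b\|_{L^2}\sqrt{V/n}$.

Apply this with $n=m/2$ to the halfspaces of $\mathbb R^{d+1}$ together with the whole space. Since $\phi'$ is nondecreasing with values in $[0,1]$, it is a mixture, of total mass at most one, of the constant one and indicators of half-lines. ∎

Fix $F\in\mathcal H_B$ with representing function $a$, and set $\theta_i^*:=\theta_i^0+\beta_ia(\theta_i^0)/\sqrt m$. Then $\|\theta^*-\theta^0\|\le B$. Define
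$$\Theta:=\big\{\theta:\ \|\theta-\theta^0\|\le B,\ \ \max_i\|\theta_i-\theta_i^0\|\le B\sqrt{N/m}\big\}.$$
All training iterates lie in $\Theta$. Indeed, a gradient step moves each neuron by at most $\eta\sqrt{2/m}$, and the projection shrinks every displacement from initialization. In the remaining lemmas, $m$ is as in Theorem 3.4.

> **Lemma A.3 (Linearization).** The quantity
> $$R:=\sup_{\theta\in\Theta,\,z\in\mathcal X}\big|g_\theta(z)+\langle\nabla_\theta g_\theta(z),\theta^*-\theta\rangle-F(z)\big|$$
> satisfies $\mathbb ER\le B/(2\sqrt N)$.

*Proof.* Put
$$s_i:=\langle\theta_i^0,\bar z\rangle,\qquad u_i:=\langle\theta_i-\theta_i^0,\bar z\rangle,\qquad u_i^*:=\langle\theta_i^*-\theta_i^0,\bar z\rangle.$$
Both $|u_i|$ and $|u_i^*|$ are at most $\Delta:=B\sqrt{2N/m}$. Let $\omega_i:=\phi'(s_i+\Delta)-\phi'(s_i-\Delta)$. Monotonicity of $\phi'$ gives
$$\big|\phi(s_i+u_i)+\phi'(s_i+u_i)(u_i^*-u_i)-\phi(s_i)-\phi'(s_i)u_i^*\big|\le2\Delta\omega_i.$$
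The paired initialization gives $\sum_i\beta_i\phi(s_i)=0$. Therefore
$$R\le\sup_z\Big|\frac1m\sum_i\phi'(s_i)\langle a(\theta_i^0),\bar z\rangle-F(z)\Big|+2\Delta\sqrt m\,\sup_z\frac1m\sum_i\omega_i.$$
Applying Lemma A.2 to each coordinate of $a$ bounds the expectation of the first term by $cBd/\sqrt m$.

Each $s_i$ is Gaussian with variance at least one, so $\mathbb E\omega_i\le2\Delta/\sqrt{2\pi}\le\Delta$. By Lemma A.2, the second supremum has expectation at most $\Delta+c\sqrt{d/m}$. Thus
$$\mathbb ER\le cB\,(d+BN+\sqrt{Nd})/\sqrt m.$$
The claim follows for $c_0$ large enough. ∎

> **Lemma A.4 (Density).** The linear space $\bigcup_B\mathcal H_B$ is uniformly dense in the continuous functions on $\mathcal X$.

*Proof.* We follow Cybenko's argument [29]. The functions in this space are continuous by dominated convergence. Let a finite signed measure $\mu$ on $\mathcal X$ annihilate them.

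Taking $a(w)=(0,\dots,0,b(w))$ for arbitrary bounded $b$ shows that $\int\phi'(\langle w,\bar z\rangle)\,d\mu=0$ for almost every $w$. Replace $w$ by $kw$ and let the integer $k$ tend to infinity. For almost every $w$,
$$\phi'(-\infty)\mu(\mathcal X)+\big(\phi'(\infty)-\phi'(-\infty)\big)\,\mu\{z:\langle w,\bar z\rangle>0\}=0.$$
For an open set of $w$, the halfspace contains $\mathcal X$, which gives $\mu(\mathcal X)=0$. Hence $\mu$ vanishes on almost every halfspace. Almost all its one-dimensional projections are then zero, so its Fourier transform is zero and $\mu=0$. The Hahn–Banach theorem gives density. ∎

> **Lemma A.5 (Smoothness for softplus).** Every $F\in\mathcal H_B$ is $(B/\rho^2)$-smooth. With probability at least $1-210(d+1)^4/m$, every $g_\theta$ with $\theta\in\Theta$ is $(7B/\rho^2)$-smooth.

*Proof.* We use $|\phi''|,|\phi'''|\le1/4$. Let $\xi\in\mathbb R^d$ be a unit vector, padded by a zero when needed. Differentiating twice gives
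$$\rho^2|\partial_\xi^2F|\le B\,\mathbb E\Big[\tfrac{\sqrt2}4\langle w,\xi\rangle^2+\tfrac12|\langle w,\xi\rangle|\Big]\le B.$$

For the network, let $T:=\frac1m\sum_i(\theta_i^0)^{\otimes4}-\mathbb Ew^{\otimes4}$. Then
$$\mathbb E\|T\|_F^2\le\tfrac2m\mathbb E\|w\|^8\le210(d+1)^4/m.$$
With the stated probability, $\|T\|_F\le1$. On this event, $\frac1m\sum_i\langle\theta_i^0,y\rangle^4\le4$ for all unit $y\in\mathbb R^{d+1}$.

The function
$$Q(\theta):=\rho^2\partial_\xi^2g_\theta(z)=\frac1{\sqrt m}\sum_i\beta_i\phi''(\langle\theta_i,\bar z\rangle)\langle\theta_i,\xi\rangle^2$$
vanishes at $\theta^0$. On $\Theta$, each neuron has moved by at most one. Hence
$$\sqrt m\,\|\nabla_{\theta_i}Q\|\le1+\langle\theta_i,\xi\rangle^2\le3+2\langle\theta_i^0,\xi\rangle^2.$$
It follows that $\|\nabla Q\|\le3+2\sqrt4=7$ on the convex set $\Theta$, and so $|Q|\le7B$. ∎

## Appendix B: Main Proof

### B.1 Proof of Theorem 3.3

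(a) By (1), the population loss is $\mathcal E(g)$ plus a constant. Since $\mathcal E(f)=0$, its minimizers are the functions with $\mathcal E(g)=0$.

For a $\kappa$-smooth minimizer, Lemma A.1(b) gives $\hat x=x$ and $v_g=v_f$ almost surely. The latter equality extends to the support by continuity. Conversely, if $v_g=v_f$ on the support, Lemma A.1(a) applied to $g$ gives $\mathcal E(g)=0$.

Suppose that $(p',f')$ generates the same law, and enlarge $\kappa<1$ so that both teachers are $\kappa$-smooth. The population loss depends only on that law, so $f'$ minimizes it. Thus $v_{f'}=v_f$ on $\operatorname{supp}p$. The attack on $f'$ returns the clean input under both models, so $p'=p$.

(b) Subtract the training losses of $g$ and $f$ using (1). This gives
$$\frac1N\sum_ne_g(x_n,t_n)\le\frac1N\sum_nt_n\big(g(x_n)-f(x_n)\big).$$
The right side has expectation at most $\mathfrak R$, since $f$ and the inputs do not depend on the targets. Apply Lemma A.1(b). ∎

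### B.2 Proof of Theorem 3.4

(a) Fix $F\in\mathcal H_B$ and put $q_n:=t_n\nabla_\theta g_{\theta^{n-1}}(\hat x_n)$, so that $\|q_n\|^2\le2$. Projection does not increase the distance to $\theta^*$. Therefore
$$\|\theta^n-\theta^*\|^2\le\|\theta^{n-1}-\theta^*\|^2-2\eta\langle q_n,\theta^*-\theta^{n-1}\rangle+2\eta^2.$$
Summing gives
$$\sum_n\langle q_n,\theta^*-\theta^{n-1}\rangle\le\frac{B^2}{2\eta}+N\eta=B\sqrt{2N}.$$
By Lemma A.3 and $\sqrt2+\frac12<2$,
$$\mathbb E\,\frac1N\sum_nt_n(f-g_n)(\hat x_n)\le\|F-f\|_\infty+\frac{2B}{\sqrt N}. \tag{3}$$

On the $n$-th example, $t_n(f-g_n)=J_f-J_{g_n}$. Hence
$$\begin{aligned}t_n(f-g_n)(\hat x_n)&=\big[J_f(\hat x_n)-J_f(x_n)\big]+\big[J_{g_n}(x_n)-J_{g_n}(\hat x_n)\big]+t_n(f-g_n)(x_n)\\&\ge\tfrac{1-\kappa}2\|\hat x_n-x_n\|^2+e_{g_n}(x_n,t_n)-\zeta+t_n(f-g_n)(x_n),\end{aligned}$$
where we used Lemma A.1(a). The last term has mean zero, because $t_n$ is independent of $(f,g_n,x_n)$. Substitute into (3) and take the infimum over $F$.

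In the sampled case, $(x_n,t_n)$ is independent of $g_n$. Thus $\mathbb E\,e_{g_n}(x_n,t_n)=\mathbb E\,\mathcal E(g_n)$.

(b) This is Lemma A.4.

(c) On the event in Lemma A.5, every $g_n$ is $\frac12$-smooth. The displayed iteration is then a $\frac12$-contraction. Its fixed-point equation is the optimality condition for the strongly convex function $J_{g_n}$.

This function is $(\|\theta^{n-1}\|/\rho+\epsilon)$-Lipschitz on the feasible set, and $\|\theta^{n-1}\|\le\sqrt{2m(d+1)}+B$ on the same event. Tolerance $\zeta>0$ therefore requires a number of iterations logarithmic in the parameters and in $1/\zeta$. ∎

**Remark B.1.** Part (a) uses the teacher's smoothness only through Lemma A.1(a). This gives the two extensions in Section 3.4.

First, suppose that $\|v_f(x)\|=\epsilon$. Then $t(f(z)-f(x))\ge J_f(z)-J_f(x)$ for feasible $z$. The proof therefore remains valid with $J_g$ replaced by $tg$.

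Second, let $f$ be any continuous function differentiable at the inputs. Fix any $\kappa\in[0,1)$ and put
$$\nu(x):=\max_{\|z-x\|\le2\epsilon}\Big(|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|-\tfrac\kappa2\|z-x\|^2\Big).$$
The inequality in Lemma A.1(a) holds with $\nu(x)$ subtracted from its right side. Hence Theorem 3.4(a) holds with the mean of $\nu(x_n)$ added to $\delta_N$.

### B.3 Proof of Theorem 3.5

Let $b$ be the student's threshold, and put $\alpha:=\operatorname{err}(g)/2$. Calibration makes the two kinds of error equally likely. Therefore
$$p(f\le0,\ g\ge b)\ge\alpha,\qquad p(f>0,\ g\le b)\ge\alpha. \tag{4}$$

**Part (a).** Call $(z,z')\in\Omega^2$ a *link* if $\|z'-z-v_f(z)\|<\epsilon$. Write $z\prec z'$ if a finite chain of links leads from $z$ to $z'$ and the sum of its gains $W_+$ is positive. This relation is transitive and open.

*Step 1: ascending paths give chains.* Let $\gamma:[0,1]\to\Omega$ be $C^1$ with $(f\circ\gamma)'>0$. Then $\langle v_f(\gamma),\gamma'\rangle$ has a positive minimum. In a fine enough uniform partition, every step has positive gain and is therefore a link. Hence $\gamma(0)\prec\gamma(1)$.

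*Step 2: chains spread along the boundary.* Fix $z_0$ and let $Z:=\{z:z_0\prec z\}$, an open set. We claim that $Z\cap\Sigma$ is closed in $\Sigma$. Let $y_j\in Z\cap\Sigma$ converge to $y\in\Sigma$.

Suppose first that $\nabla f(y)\ne0$. Choose a $C^1$ chart from a neighborhood of $y$ in $\Omega$ onto a box, with $f$ as its first coordinate. This neighborhood contains some $y_j$. Since $Z$ is open, it also contains a point of $Z$ where $f<0$. The segment in the chart from that point to $y$ is ascending, so $y\in Z$ by Step 1.

Suppose instead that $\nabla f(y)=0$. Choose a ball in $\Omega$ around $y$, of radius less than $\epsilon/2$, on which $\|\nabla f\|<\epsilon/2$. On this ball $v_f=\nabla f$. Fix $y_j$ in the ball and subdivide the segment from $y_j$ to $y$. Every step is a link, and the total gain tends to $f(y)-f(y_j)=0$ as the subdivision is refined. Appending a fine enough subdivision to a chain of positive gain from $z_0$ to $y_j$ shows that $y\in Z$.

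Since $\Sigma$ is connected, $Z$ contains $\Sigma$ whenever it meets $\Sigma$.

*Step 3: chains constrain the student.* Let $x,x'$ be as in the statement. Take $z_0$ slightly after $x$ on its ascending path, so that $W_-(z_0,x)>0$. By Steps 1 and 2, there is a chain $z_0,\dots,z_k=x'$ with positive total gain.

By continuity, there are $\tau>0$ and neighborhoods $U_j\subset\Omega$ of $z_j$, for $j<k$, with the following property. Moving each $z_j$ within $U_j$ preserves all links, keeps $W_-(z_0,x)>0$, and keeps the total gain at least $\tau$. None of these choices depends on $g$.

Each $U_j$ has positive probability. Given $g$, we may therefore choose $z_j\in U_j$ with
$$e_g(z_j,+1)+e_g(z_j,-1)\le2\mathcal E(g)/p(U_j).$$
Apply Lemma A.1(c) with $t=-1$ to $(z_0,x)$, and with $t=+1$ to each link. Adding the inequalities gives
$$g(x')-g(x)\ge\tau-2\mathcal E(g)\sum_{j<k}\frac1{p(U_j)}.$$
This proves the first assertion.

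*Step 4: the error vanishes.* Let $\mathcal E(g)\to0$ along a sequence, and let $x,x'\sim p$ be independent. By Step 3 and dominated convergence,
$$\mathbb P\big(f(x)\le0<f(x'),\ g(x)\ge g(x')\big)\to0.$$
By (4), this probability is at least $\alpha^2$. Finally, $\mathcal E(\hat g)\to0$ in probability by Theorem 3.4. Since the error is bounded, $\mathbb E\operatorname{err}(\hat g)\to0$.

**Part (b).** Assume $\alpha>0$, and let $\lambda:=\epsilon/L$. The vector $v_f$ is $\nabla f$ multiplied by a number in $[\lambda,1]$. By smoothness, whenever $f(z')\ge f(z)$,
$$W_+(z,z')\ge\lambda\big(f(z')-f(z)\big)-\|z'-z\|^2. \tag{5}$$

Draw $(u,\xi)$ and $(u',\xi')$ independently, with images $x$ and $x'$. The teacher's label is determined by a threshold $u_0$ on $u$. Remove the points with $|u-u_0|<\alpha/2$ from the two events in (4). Each loses probability at most $\alpha/2$. Hence
$$E:=\{u'-u\ge\alpha,\ g(x')\le g(x)\}$$
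has probability at least $\alpha^2/4$.

Let $k:=\lceil36D^2/(\lambda s\alpha)\rceil$. Since $s\le LD$ and $D\ge\epsilon$, we have $k\le37D^2/(\lambda s\alpha)$. Put $u_j:=u+\frac jk(u'-u)$. Let $\xi_j$ divide the shortest arc from $\xi$ to $\xi'$ evenly, and set $z_j:=\Gamma(u_j,\xi_j)$.

The density of $u_j$ is at most two. By rotation invariance, $\xi_j$ is uniform, and it is independent of $u_j$. The law of $z_j$ is thus at most $2p$, so
$$\mathbb E\,e_g(z_j,+1)\le4\mathcal E(g).$$
Also, $\|z_{j+1}-z_j\|^2\le(1+\pi)^2D^2/k^2\le18D^2/k^2$.

On $E$, (5) shows that each step has gain at least
$$\frac{\lambda s\alpha}k-\frac{18D^2}{k^2}\ge\frac{\lambda s\alpha}{2k}>0.$$
Summing Lemma A.1(c) gives $\sum_{j<k}e_g(z_j,+1)\ge\lambda s\alpha/2$ on $E$. Taking expectations,
$$\frac{\alpha^2}4\cdot\frac{\lambda s\alpha}2\le4k\,\mathcal E(g)\le\frac{148D^2}{\lambda s\alpha}\mathcal E(g).$$
Thus $\alpha^4\le1184D^2\mathcal E(g)/(\lambda s)^2$. The claim follows from $2\cdot1184^{1/4}<12$.

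**Part (c).** Let $z_j:=X+\frac jk(X'-X)$. Each step has length at most $2\rho/k\le\epsilon/2$, so it is feasible for both targets. Here $v_f=\nabla f$. Lemma A.1(c) for both targets, together with smoothness of $f$, gives
$$|(g-f)(z_{j+1})-(g-f)(z_j)|\le\|z_{j+1}-z_j\|^2+e_g(z_j,+1)+e_g(z_j,-1).$$
Summing and taking expectations,
$$\mathbb E|(g-f)(X')-(g-f)(X)|\le4\rho^2/k+2k\,\mathcal E(g).$$
Some fixed value of $X'$ satisfies the same bound. Take $b=(g-f)(X')$ at that value. ∎

### B.4 Proof of Theorem 3.6

(a) Take $\rho=2$, $f(x)=\epsilon x$, and $p(x)\propto e^{x^2/2}$ on $\Omega=(-1,1)$. The boundary is a single point, and all other points reach it.

Given $t$, the adversarial example has density $p(z-t\epsilon)$. For $|z|<1-\epsilon$, the log-odds are
$$\log\frac{p(z-\epsilon)}{p(z+\epsilon)}=-2\epsilon z.$$
On this interval, the Bayes classifier is the opposite of the teacher.

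The excess risk of a classifier is the integral of $\frac12|p(z-\epsilon)-p(z+\epsilon)|$ over the set where it differs from the Bayes classifier. The integrand is positive almost everywhere on the interval. Vanishing excess risk therefore forces the agreement with the teacher there to vanish in measure. The rest of $\Omega$ has probability at most $\sqrt e\,\epsilon<2\epsilon$.

The logistic risk is minimized by the log-odds. They form an odd function, so calibration selects the threshold zero and gives the same classifier.

(b) Take $\rho=1$, $\epsilon=1/4$, and $f(x)=\epsilon(x_1-x_2^2)$. Then $\kappa=1/2$ and $\|\nabla f\|\ge\epsilon$. For small $\sigma>0$, let
$$x=(\sigma^2U^2+\sigma^3V,\ \sigma U),$$
where $U,V$ are independent and uniform on $(-1,1)$. The teacher's label is $\operatorname{sgn}V$. The boundary is a parabolic arc, reached along horizontal segments.

Let $g_\sigma$ be the student. The ReLU kernel
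$$K(z,z')=\frac{\pi-\angle(\bar z,\bar z')}{2\pi}\langle\bar z,\bar z'\rangle$$
is smooth where $z\ne z'$. As $\sigma\to0$, $x^{\rm adv}\to(t\epsilon,0)$ uniformly. Near the origin, $g_\sigma$ therefore converges with all derivatives to
$$g_0:=\tfrac12\big[K(\cdot,(\epsilon,0))-K(\cdot,(-\epsilon,0))\big].$$
Each $g_\sigma$ is even in the second coordinate, so $\partial_2g_\sigma(0)=0$. The limit is odd in the first coordinate, so $\partial_2^2g_0(0)=0$. On the first axis, the angle in $K$ is $|\arctan z_1-\arctan z_1'|$. This gives
$$\partial_1g_0(0)=\frac{1+\epsilon(\pi-\arctan\epsilon)}{2\pi}>0.$$
By Taylor's theorem, uniformly in $(U,V)$,
$$\sigma^{-2}\big(g_\sigma(x)-g_\sigma(0)\big)\to\partial_1g_0(0)\,U^2.$$
The limit has a continuous distribution and is independent of $\operatorname{sgn}V$. Hence the agreement tends to $1/2$, uniformly over thresholds. ∎

### B.5 Proof of Proposition 3.7

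In each example, take $\rho$ large enough for Setting 3.1.

(a) Let $f(x)=(x_1^2-x_2^2)/2$ and $\epsilon=\sqrt2$. Let $p$ be uniform on $\pm(1,1)$, and let $p'$ be uniform on $\pm(1,-1)$. Under both, $x^{\rm adv}$ is uniform on $(\pm2,0)$ given $t=1$, and uniform on $(0,\pm2)$ given $t=-1$.

(b) Let $p$ be uniform on $(-1,1)$, let $\epsilon\le1/8$, and put
$$f(x)=\tfrac1{16}-\tfrac14x^2,\qquad \tilde f(x)=b-\tfrac14x^2-\tfrac18\big(x-\tfrac14\big)_+^2.$$
Both are $\frac34$-smooth. Their derivatives differ only for $x>1/4$, where both are clipped to $-\epsilon$. They therefore generate the same data.

Choose $b$ so that $p(\tilde f>0)=1/2=p(f>0)$. For both teachers, almost every point reaches the boundary. Their positive intervals differ, because $\tilde f(1/2)\ne\tilde f(-1/2)$.

(c) We use Assouad's argument. Let the coordinates of $x$ be independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Put $h:=\epsilon/\sqrt d$, and let $f(x)=\langle v,x\rangle$ with $v$ uniform on $\{\pm h\}^d$. An estimate $\hat x_n$ yields the estimate $t_n(x_n^{\rm adv}-\hat x_n)$ of $v$, with the same error.

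The square root of the coordinate density has a derivative of squared $L^2$ norm $\pi^2/4$. Flipping one sign of $v$ shifts one coordinate by $2h$. It therefore changes the square root of the density of one example by at most $\pi h$ in $L^2$.

By subadditivity of squared Hellinger distance, the two laws of the sample are within total variation $\pi h\sqrt N\le1/2$. Each sign is thus estimated incorrectly with probability at least $1/4$. The mean squared error is at least $dh^2/4=\epsilon^2/4$. ∎
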